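\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsfonts,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cM}{\mathcal M}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sharp Minimax Rates for Receiver Operating Characteristic Analysis with a Reference Standard of Unknown Accuracy via an Entire Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Receiver operating characteristic (ROC) analysis with an imperfect reference standard usually takes the accuracy of that standard as known. The usual substitutes for this knowledge are a parametric density ratio, or biomarker values that reveal the disease status. We use neither. We assume that, on some interval, the log density ratio is an entire function of the log biomarker. This covers every Box--Cox density ratio model and mixtures of Box--Cox transformations, with no smoothness condition on the baseline distribution. We show that the ROC curve and the accuracy of the reference standard are then identifiable. We also determine the local minimax risk, uniformly over the true model and for growth classes of finite or infinite order. Its negative logarithm is a truncated integral of the maximum modulus of the log density ratio, up to a constant factor in the limit of integration. The formula shows a phase transition. In a class of order $\rho$, the risk is $n^{-(1-\rho/d)/2+o(1)}$ at a polynomial of degree $d>\rho$, where non-polynomial functions count as $d=\infty$. At a polynomial of degree $d\le\rho$, its negative logarithm is of order $(\log n/\log\log n)^{d/\rho}$. One minimum distance estimator attains all these rates, and so do confidence intervals with guaranteed finite-sample coverage.
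\end{abstract}

\section{Introduction}

The receiver operating characteristic (ROC) curve describes how well a continuous biomarker separates diseased from healthy individuals. Write $D\in\{0,1\}$ for the true disease status and $F_j$ for the cumulative distribution function (cdf) of the biomarker given $D=j$. The curve, the area under it (AUC), and Youden's index are
\[
\ROC(s)=1-F_1\{F_0^{-1}(1-s)\},\qquad \AUC=\int F_0\,dF_1,\qquad J=\sup_x\{F_0(x)-F_1(x)\}.
\]

Many studies record only a nominal status $R$, supplied by a reference standard that makes errors. Put $\pi_j=\Pr(D=j\mid R=j)$. If the errors are unrelated to the biomarker given $D$, then the groups $R=0$ and $R=1$ have cdfs
\begin{equation}\label{mix}
F_0^*=\pi_0F_0+(1-\pi_0)F_1,\qquad F_1^*=(1-\pi_1)F_0+\pi_1F_1.
\end{equation}
\citet{Sun24} estimate the ROC curve by inverting these equations. \citet{Sun25} fit a spline to the log density ratio. \citet{Chang26} introduce the Box--Cox density ratio model (BC-DRM), in which the log density ratio at biomarker value $t$ is $\alpha+\beta B(t;\kappa)$, with $B(t;\kappa)=(t^\kappa-1)/\kappa$ and $B(t;0)=\log t$. All three methods require $\pi_0$ and $\pi_1$ to be known, which normally means that a gold standard was available in some validation study. \citet{Chang26} name this as a limitation and ask what assumptions would allow it to be removed.

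Two answers are available in the literature on misclassified labels. The first is a finite-dimensional model. It gives identifiability and $\sqrt n$-consistency; see \citet{Hausman98} for binary regression and \citet{Zhang26} for density ratio models with a given basis. The accuracy of the reference standard is then inferred from the assumed functional form, whose choice is the very concern that motivates the BC-DRM. The second answer is irreducibility: the density ratio must approach both $0$ and $\infty$, so that some biomarker values, called anchor points, reveal $D$. Convergence can then be arbitrarily slow \citep{Blanchard16}, and the known rates assume that the anchor regions carry enough probability \citep{Scott15,Reeve19}. Irreducibility fails whenever the log density ratio is bounded, as it is for a bounded biomarker with a continuous log density ratio. A different route uses three or more conditionally independent tests \citep{Hall03}.

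We study a single biomarker with no parametric model and no anchor points. The starting observation is that $B(e^x;\kappa)$ is an entire function of $x$ for every $\kappa$. So is every Box--Cox mixture
\begin{equation}\label{bcmix}
g(x)=\alpha+\int B(e^x;\kappa)\,\nu(d\kappa),
\end{equation}
where $\nu$ is a finite signed measure with bounded support. We keep only this property, and call the result the \emph{entire density ratio model}. It contains any pair of normal, lognormal, gamma, Weibull, or inverse Gaussian distributions on an interval of positive values, with no parameter or even family in common. By Picard's theorem, a nonconstant ratio $e^g$ takes every nonzero value. Anchor points therefore always exist, but they lie in the complex plane. The statistical question is how much real data can say about them.

Our contributions are the following.
\begin{itemize}
\item[(i)] We show that $(\pi_0,\pi_1,F_0,F_1)$ is identifiable under this model, and that analyticity on a fixed disc, however large, is not enough.
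\item[(ii)] Our main result, Theorem~\ref{main}, bounds the local minimax risk above and below by one explicit functional of $g$. It holds uniformly in $g$ and allows growth classes of infinite order.
\item[(iii)] For classes of finite order we deduce the exact exponent at every $g$, the global minimax rate, and the transition that occurs as the Box--Cox parameter approaches zero.
\item[(iv)] We give confidence intervals that are valid at every sample size and whose length adapts to the optimal local rate.
\end{itemize}

Several of our tools are classical. The reduction of minimax rates to a modulus of continuity follows \citet{DL91}, and inference from Kolmogorov neighborhoods follows \citet{Donoho88}. Extrapolation by polynomials whose degree depends on the noise level is studied by \citet{DT19} and \citet{BDM19}. Removing exponentials by differentiation goes back to \citet{Borel97}, and related inequalities on graphs of entire functions appear in \citet{CP07}. The new part is the sharp evaluation of the modulus. Direct extrapolation of the density ratio does not give it, because $e^g$ grows far faster than $g$. We extrapolate differential polynomials in $g$ instead, and recover the contamination from their logarithmic derivatives.

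Section~\ref{setup} defines the model and the estimator. Section~\ref{rates} states the rates and the results on confidence intervals, and Section~\ref{disc} discusses limitations. All proofs are in the Supplementary Material that follows the references.

\section{Problem setup and estimation}\label{setup}

\subsection{Problem setup and identifiability}

We model the density ratio only on a given compact interval of positive biomarker values, which may be the whole support. From now on the biomarker is measured on the scale $x$, the increasing affine function of $\log t$ that maps this interval to $I=[-1,1]$. This does not change the ROC curve. We assume:
\begin{enumerate}
\item[A1.] The biomarker is independent of $R$ given $D$.
\item[A2.] The unknown $\pi_0,\pi_1\in[0,1]$ satisfy $\Delta=\pi_0+\pi_1-1>0$.
\item[A3.] The cdfs $F_0,F_1$ are continuous, and $dF_1=e^g\,dF_0$ on $I$ for an entire function $g$ that is real on the real line.
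\end{enumerate}
A \emph{model} is a tuple $P=(\pi_0,\pi_1,F_0,F_1,g)$ satisfying A2 and A3. The data are independent random samples of sizes $n_0$ and $n_1$ from the cdfs in \eqref{mix}, and $n=n_0+n_1$.

\begin{proposition}\label{ident}
Let $P$ be a model with $g$ nonconstant and $F_0(I)>0$.
\begin{enumerate}
\item[(i)] No other model has the same $(F_0^*,F_1^*)$.
\item[(ii)] Suppose that $\pi_1<1$. If ``entire'' in A3 is weakened to ``holomorphic on $|z|<r$'' for a fixed $r>1$, then $\pi_1$ and $F_1$ are not identifiable at $P$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{S1}. By part (ii), no smoothness condition of the kind used for splines can replace knowledge of $\pi_0$ and $\pi_1$.

Rates depend on how fast $g$ may grow. Fix a continuous function $\phi$ on $[0,\infty)$ such that $\phi(0)=0$ and, for some $\rho>0$, the ratio $\phi(r)/r^\rho$ is positive and nondecreasing on $(0,\infty)$. For an integer $K\ge1$, define
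\[
\|g\|_K=\sup_{z\in\mathbb C}|g(z)|e^{-\phi(K|z|)},\qquad \cM(K)=\{P:\|g\|_K\le K\}.
\]
These classes increase with $K$. Every entire function is covered by some $\phi$ and $K$. The choice $\phi(r)=r$ covers \eqref{bcmix} and all the families listed after it.

Write $\|f\|_I=\max_I|f|$. For $\gamma\in(0,1)$, let $\cM(K,\gamma)$ consist of the $P\in\cM(K)$ with
\[
\Delta\ge\gamma,\qquad dF_0(x)\ge\gamma\,dx\ \text{ on }I,\qquad \|g'\|_I\ge\gamma.
\]
We call such a $P$ \emph{interior} if also $\pi_1\le1-\gamma$ and $\|g\|_K\le K-\gamma$. This permits $\pi_0=1$, the value used for the malaria data in \citet{Chang26}.

\subsection{Minimum distance estimation}

Let $\mathbb F_0^*$ and $\mathbb F_1^*$ be the empirical cdfs of the two samples. For models $P$ and $\wt P$, put
\[
\dist(P,\wt P)=\max_j\|F_j^*-\wt F_j^*\|_\infty,\qquad D_n(\wt P)=\max_j\|\mathbb F_j^*-\wt F_j^*\|_\infty.
\]
The statistic $D_n$ is a variant of the goodness-of-fit distance in \citet{Chang26}. Find the smallest $k$ for which some $\wt P\in\cM(k)$ satisfies
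\begin{equation}\label{fit}
D_n(\wt P)<\tfrac13n^{-1/2}\log n,
\end{equation}
and let $\wh P$ be such a model. If there is no such $k$, let $\wh P$ be a fixed model. Continuous cdfs form a separable space, so $\wh P$ can be chosen measurably as the first solution in a fixed countable $\dist$-dense subset of $\cM(k)$. The estimator uses $\phi$ and $I$, but not $K$ or $\gamma$.

\subsection{Estimation of the ROC curve and summary measures}

Our basic loss is
\[
L(P,\wt P)=\max_{j=0,1}\max\{|\pi_j-\wt\pi_j|,\ \|F_j-\wt F_j\|_\infty\}.
\]
A summary measure $\theta(P)$ is estimated by $\theta(\wh P)$. We call $\theta$ \emph{regular at $P$} in each of these cases:
\begin{itemize}
\item $\theta=\pi_1$;
\item $\theta=\AUC$ and $|\AUC-1/2|\ge\gamma$;
\item $\theta=J$ and $J\ge\gamma$;
\item $\theta=\ROC(s)$, where $\gamma\le s\le1-\gamma$, $|\ROC(s)-s|\ge\gamma$, and $|\ROC(s')-\ROC(s)|\le|s'-s|/\gamma$ for all $s'\in(0,1)$.
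\end{itemize}

\section{Minimax rates and statistical inference}\label{rates}

\subsection{The local minimax risk}

Assume throughout that $\min(n_0,n_1)\ge\gamma n$. The local minimax risk at $P$ is
\[
\mathcal R_n(P)=\inf_{\check P}\sup_{Q\in\mathcal N_n(P)}E_QL(\check P,Q),\qquad
\mathcal N_n(P)=\{Q\in\cM(K):\dist(P,Q)\le n^{-1/2}\},
\]
where the infimum is over all estimators. To describe it, define
\[
m=\max\{k\in\mathbb N:\{\phi^{-1}(k)\}^k\le\sqrt n\},\qquad S=\phi^{-1}(m),
\]
and
\begin{equation}\label{H}
V_g(r)=\max_{|z|\le r}|g(z)-g(0)|,\qquad H_g(t)=\int_0^t\min\{V_g(r),m\}\,\frac{dr}r.
\end{equation}

\begin{theorem}\label{main}
There is a constant $C$, depending only on $(\phi,K,\gamma)$, such that the following hold for all $n\ge C$ and all $P\in\cM(K,\gamma)$.
\begin{enumerate}
\item[(i)] The estimator $\wh P$ satisfies
\[
\mathcal R_n(P)\le\sup_{Q\in\mathcal N_n(P)}E_QL(\wh P,Q)\le\exp\{-H_g(S/C)\}.
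\]
\item[(ii)] If $P$ is interior, then
\[
\mathcal R_n(P)\ge\exp\{-H_g(CS)\}.
\]
\item[(iii)] Both statements remain true when $L$ is replaced by the absolute error in any $\theta$ that is regular at $P$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{S2}--\ref{S5}. Informally, the data resolve $m$ Taylor coefficients of a function in the class, which determines the function out to radius about $S$. The quantity $V_g(r)$ measures how extreme the density ratio becomes within radius $r$. Each scale up to $S$ contributes this amount to the logarithm of the precision, subject to a cap of $m$.

\subsection{Explicit rates}

Let $r_g$ be the solution of $V_g(r_g)=m$.

\begin{corollary}\label{order}
Let $\phi(r)=r^\rho$, so that $m\sim\rho\log n/(2\log\log n)$. Fix an interior $P\in\cM(K,\gamma)$.
\begin{enumerate}
\item[(i)] If $g$ is not a polynomial, then $\mathcal R_n(P)=n^{-1/2}r_g^{\,m}e^{O(m)}$. This is $n^{-1/2+o(1)}$, but it eventually exceeds $n^{-1/2}$ times any power of $\log n$.
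\item[(ii)] If $g$ is a polynomial of degree $d>\rho$, then $\mathcal R_n(P)=n^{-(1-\rho/d)/2}e^{O(m)}$.
\item[(iii)] If $g$ is a polynomial of degree $d\le\rho$, then $-\log\mathcal R_n(P)\asymp(\log n/\log\log n)^{d/\rho}$.
\item[(iv)] Suppose that $\cM(K,2\gamma)$ has an interior point with linear $g$. Then the global minimax risk $\inf_{\check P}\sup_{Q\in\cM(K,\gamma)}E_QL(\check P,Q)$ obeys (ii) with $d=1$ if $\rho<1$, and (iii) with $d=1$ if $\rho\ge1$.
\end{enumerate}
Parts (i)--(iii) also hold for every $\theta$ that is regular at $P$.
\end{corollary}

All three regimes occur in familiar examples when $\rho=1$. The risk is $n^{-1/2+o(1)}$ at two gamma distributions with different scales, and $n^{-1/4+o(1)}$ at two lognormal distributions with different log-variances. At two lognormal distributions with equal log-variances, it decays faster than any power of $1/\log n$ and more slowly than any power of $1/n$.

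Because Theorem~\ref{main} is uniform, it also describes the passage between regimes.

\begin{corollary}\label{boxcox}
Let $\phi(r)=r$ and $g(x)=\alpha+\beta B(e^x;\kappa)$, with $(\alpha,\beta,\kappa)$ in a compact set on which $\beta\ne0$. Uniformly over interior $P\in\cM(K,\gamma)$ of this form,
\[
\mathcal R_n(P)=\left\{\frac{\log(2+m|\kappa|)}{2+m|\kappa|}\right\}^m e^{O(m)}.
\]
In particular, if $|\kappa|=(\log n)^{-a}$ with $0\le a\le1$, then $\mathcal R_n(P)=n^{-(1-a)/2+o(1)}$.
\end{corollary}

Thus, when the BC-DRM holds but is not assumed, the difficulty of the problem is set by the distance of the transformation from the logarithm. The Youden-optimal cutoff $c_0$ behaves differently: it can be estimated accurately in every regime.

\begin{corollary}\label{cutoff}
Fix $P\in\cM(K,\gamma)$ such that $g'>0$ on $I$, $F_0$ is Lipschitz on $I$, and $F_0-F_1$ is maximized at $c_0\in(-1,1)$. With probability tending to one, $\wh g$ has a smallest zero $\wh c$ in $I$, and
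\[
\wh c-c_0=O_p(n^{-1/2}\log^5n).
\]
The estimators $1-\wh F_1(\wh c)$ and $\wh F_0(\wh c)$ of the sensitivity and specificity at $c_0$ have error $O_p[\exp\{-H_g(S/C)\}]$.
\end{corollary}

\subsection{Confidence intervals}

For a level $\delta\in(0,1/2)$, define
\[
\mathcal C_n=\left\{\wt P\in\cM(K):D_n(\wt P)^2\le\frac{\log(4/\delta)}{2\min(n_0,n_1)}\right\}.
\]
Let $\mathcal I_\theta$ be the smallest closed interval containing $\{\theta(\wt P):\wt P\in\mathcal C_n\}$.

\begin{theorem}\label{ci}
For a constant $C$ depending only on $(\phi,K,\gamma,\delta)$, the following hold.
\begin{enumerate}
\item[(i)] For all sample sizes and all $P\in\cM(K)$, the intervals $\mathcal I_\theta$ cover $\pi_0$, $\pi_1$, $\AUC$, $J$, and every $\ROC(s)$ simultaneously with probability at least $1-\delta$.
\item[(ii)] Let $P\in\cM(K,\gamma)$, let $\theta$ be regular at $P$, and let $n\ge C$. With $P$-probability at least $1-1/n$, the length of $\mathcal I_\theta$ is at most $\exp\{-H_g(S/C)\}$.
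\item[(iii)] Suppose also that $P$ is interior. Any interval for $\theta$ with coverage at least $1-\delta$ over $\cM(K)$ has length at least $\exp\{-H_g(CS)\}$ with $P$-probability at least $1-2\delta-o(1)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{ci} and the corollaries are proved in Section~\ref{S5}. The analyst need not know which regime applies, since the same interval has the optimal rate in each.

\section{Discussion}\label{disc}

We have shown that one biomarker and one imperfect reference standard determine the ROC curve under the entire density ratio model, and that the integral \eqref{H} governs how accurately they do so.

The results have several limitations. They concern statistical information: we give no efficient algorithm for \eqref{fit} and no numerical study. The constants are not optimized, and $m$ grows slowly, so the asymptotic exponents may be a poor guide at moderate sample sizes. The constant $C$ in Theorem~\ref{main} does not affect the rates in Corollaries~\ref{order} and~\ref{boxcox}, but it can matter in other cases, for example in some classes of infinite order. Assumption A3 is a substantive restriction, as Proposition~\ref{ident}(ii) shows, and the confidence intervals need a value of $K$.

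The lower bounds concern the model in which the density ratio is restricted only on $I$. If the biomarker is supported on $I$, so are the alternatives that we construct. If instead the support is unbounded and the same $g$ is assumed everywhere, the tails may add information of the kind studied by \citet{Reeve19}. Combining the two sources of information is a natural next problem. Another is the analogue of \eqref{H} for more than two disease classes.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proof of Proposition~\ref{ident}}\label{S1}

We begin with algebra that is also used later. For two models $P$ and $\wt P$, define
\begin{align*}
b_0&=(1-\pi_1)(\wt\pi_0-\pi_0)+\pi_0(\wt\pi_1-\pi_1),& a_0&=b_0+\Delta,\\
b_1&=\pi_1(\wt\pi_0-\pi_0)+(1-\pi_0)(\wt\pi_1-\pi_1),& a_1&=b_1+\Delta.
\end{align*}
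The linear map from $(\wt\pi_0-\pi_0,\wt\pi_1-\pi_1)$ to $(b_0,b_1)$ has determinant $-\Delta$. Moreover,
\begin{equation}\label{ab}
a_0+b_1=a_1+b_0=\wt\Delta,\qquad a_0a_1-b_0b_1=\Delta\wt\Delta.
\end{equation}
On $I$ we have $dF_j^*=h_j\,dF_0$, where $h_0=\pi_0+(1-\pi_0)e^g$ and $h_1=1-\pi_1+\pi_1e^g$. Define $\wt h_j$ in the same way for $\wt P$. Expanding the products gives
\begin{equation}\label{Psi}
\Psi:=h_0\wt h_1-h_1\wt h_0=e^{\wt g}(b_1e^g+a_0)-(a_1e^g+b_0).
\end{equation}
Since $\wt h_1\,d\wt F_0^*=\wt h_0\,d\wt F_1^*$ on $I$, we also have
\begin{equation}\label{Psimeas}
\Psi\,dF_0=\wt h_1\,d(F_0^*-\wt F_0^*)-\wt h_0\,d(F_1^*-\wt F_1^*)\qquad\text{on }I.
\end{equation}

\emph{Part (i).} Suppose that the observed cdfs agree. By \eqref{Psimeas}, $\Psi$ vanishes $F_0$-almost everywhere on $I$. Since $F_0$ is continuous and $F_0(I)>0$, it has infinitely many zeros in $I$. Hence $\Psi\equiv0$.

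By \eqref{Psi}, the functions $a_1e^g+b_0$ and $b_1e^g+a_0$ have the same zeros. By the second identity in \eqref{ab}, they have no common zero. So neither has a zero. Picard's theorem says that $e^g$ takes every nonzero value, and therefore $a_1b_0=a_0b_1=0$.

If $a_1=0$, then $b_1=-\Delta$ and $a_0=\Delta+\wt\Delta$, contradicting $a_0b_1=0$. Thus $a_1\ne0$, and by symmetry $a_0\ne0$. It follows that $b_0=b_1=0$, so $\wt\pi_j=\pi_j$. Now \eqref{mix} gives $\wt F_j=F_j$, and \eqref{Psi} gives $\wt g=g$.

\emph{Part (ii).} For small $\epsilon>0$, keep $F_0$ and set
\begin{equation}\label{circ}
F_1^\circ=(1-\epsilon)F_1+\epsilon F_0,\qquad \pi_1^\circ=\frac{\pi_1}{1-\epsilon},\qquad 1-\pi_0^\circ=\frac{1-\pi_0}{1-\epsilon}.
\end{equation}
These values satisfy A2, with $\Delta^\circ=\Delta/(1-\epsilon)$, and leave \eqref{mix} unchanged. The new log density ratio on $I$ is $g+h$, where
\begin{equation}\label{h}
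h=\log\{1+\epsilon(e^{-g}-1)\}.
\end{equation}
This function is holomorphic on any given disc when $\epsilon$ is small enough. \qed

\section{Preliminary results}\label{S2}

From now on $P\in\cM(K,\gamma)$. The letters $c$ and $C$ denote positive constants that depend only on $(\phi,K,\gamma)$ and may change from line to line. We take $n$ larger than such a constant, and all limits are uniform in $P$ unless $P$ is said to be fixed. Write $M(f,r)=\max_{|z|\le r}|f(z)|$, and let $T_kf$ be the Taylor polynomial of $f$ at $0$ of degree at most $k$.

\subsection{Elementary bounds}

Both $m$ and $S$ tend to infinity. The function $\phi^{-1}(y)/y^{1/\rho}$ is nonincreasing, so $\sqrt n<\{\phi^{-1}(m+1)\}^{m+1}\le CS^{m+1}$ and
\begin{equation}\label{mS}
S\le Cm^{1/\rho},\qquad n^{-1/2}\le S^{-m}\le CSn^{-1/2},\qquad \log n\le Cm\log m.
\end{equation}
In particular, every fixed power of $S$ or of $\log n$ is $o(2^m)$.

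By the Schwarz lemma, $V_g(r)/r$ is nondecreasing. Cauchy's inequality gives $V_g(2)\ge\|g'\|_I\ge\gamma$. Hence
\begin{equation}\label{V}
\gamma r/2\le V_g(r)\le2Ke^{\phi(Kr)}\qquad(r\ge2),
\end{equation}
and $r_g\to\infty$. The monotonicity of $V_g(r)/r$ also gives
\begin{equation}\label{Hb}
H_g(t)\le V_g(t),\qquad 0\le H_g(t)-m\log_+(t/r_g)\le m,
\end{equation}
where $\log_+=\max(\log,0)$. Directly from \eqref{H},
\begin{equation}\label{Hinc}
H_g(et)-H_g(t)\ge\min\{V_g(t),m\}.
\end{equation}
For $t\asymp S$ the right side tends to infinity. Thus a constant factor in front of $\exp\{-H_g(S/C)\}$ or $\exp\{-H_g(CS)\}$ can be absorbed by enlarging $C$. We do so without further comment. Finally, $H_g(t)\le V_g(1)+m\log t$ for $t\ge1$, so
\begin{equation}\label{floor}
\exp\{-H_g(S/2)\}\ge c\,2^mS^{-m}\ge n^{-1/2}\log^5n.
\end{equation}

\subsection{Three lemmas}

We use three classical inequalities. A polynomial $p$ of degree at most $k$ satisfies $\|p'\|_I\le k^2\|p\|_I$ (Markov) and $M(p,s)\le(3s)^k\|p\|_I$ for $s\ge1$ (Bernstein). An entire $f$ with $f(0)=0$ satisfies the Borel--Carath\'eodory inequality
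\[
M(f,t)\le\frac{2t}{s-t}\max_{|z|=s}\re f(z)\qquad(0<t<s).
\]

\begin{lemma}\label{extra}
Let $0<\lambda\le1\le\Gamma$, and let $f$ be entire with $M(f,\lambda S)\le\Gamma^m$. For $1\le s\le\lambda S/2$,
\[
M(f-T_mf,s)\le\{\Gamma s/(\lambda S)\}^m.
\]
If also $\|f\|_I\le(\Gamma/S)^m$, then $M(f,s)\le\{7\Gamma s/(\lambda S)\}^m$.
\end{lemma}

\begin{proof}
The $k$th Taylor coefficient has modulus at most $\Gamma^m(\lambda S)^{-k}$. Summing over $k>m$ proves the first claim. Under the extra hypothesis, the case $s=1$ gives $\|T_mf\|_I\le2\{\Gamma/(\lambda S)\}^m$. Apply Bernstein's inequality and use $2\cdot3^m+1\le7^m$.
\end{proof}

The next lemma is a form of the classical minimum modulus estimate.

\begin{lemma}\label{minmod}
Put $\Gamma_0=(12e)^2$. For nonzero polynomials $p_1,p_2$ of degree at most $m$ and any $r>0$, there is $s\in[r,2r]$ such that
\[
\min_{|z|=s}|p_j(z)|\ge\Gamma_0^{-m}M(p_j,2r)\qquad(j=1,2).
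\]
\end{lemma}

\begin{proof}
List the zeros $z_k$ of $p_1p_2$ with multiplicity. For $s\in[r,2r]$, put $\psi_k(s)=\bigl||z_k|-s\bigr|/(|z_k|+2r)\le1$. If $|z|=s$ and $|w|\le2r$, then $|z-z_k|\ge\psi_k(s)|w-z_k|$.

If $|z_k|\ge4r$, then $\psi_k\ge1/3$. Otherwise $\psi_k(s)\ge\bigl||z_k|-s\bigr|/(6r)$. In both cases the average of $\log\psi_k$ over $[r,2r]$ is at least
\[
-\log6+\int_{-1/2}^{1/2}\log|y|\,dy=-\log(12e).
\]
There are at most $2m$ zeros, so $\prod_k\psi_k(s)\ge\Gamma_0^{-m}$ for some $s$. Since $\psi_k\le1$, the same bound holds for the product over the zeros of either polynomial.
\end{proof}

The last lemma is a version of the normality criterion of \citet{Lappan74} and \citet{Hink93}. We include the short proof.

\begin{lemma}\label{schottky}
There is an absolute constant $\Gamma_1$ with the following property. Let $f$ be holomorphic on the unit disc, with $|f(0)|\le1$ and with $|f'(z)|\le1$ whenever $f(z)\in\{0,i,-i\}$. Then $M(f,1/2)\le\Gamma_1$.
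\end{lemma}

\begin{proof}
A normal family of holomorphic functions on the disc that is bounded at $0$ is locally bounded. It therefore suffices to prove normality. If normality fails, the lemma of \citet{Zalcman75} gives members $f_k$, points $z_k$ in a compact subdisc, and $t_k\downarrow0$ such that $f_k(z_k+t_kw)$ converges locally uniformly to a nonconstant entire function $F(w)$.

Suppose that $F(w_0)\in\{0,i,-i\}$. By Hurwitz's theorem, there are $w_k\to w_0$ with $f_k(z_k+t_kw_k)=F(w_0)$. Then $F'(w_0)=\lim t_kf_k'(z_k+t_kw_k)=0$. Thus three finite values have no simple preimage under $F$. By Nevanlinna's ramification theorem, a nonconstant entire function has at most two such values \citep[Chapter~2]{Hayman64}.
\end{proof}

\section{The stability inequality}\label{S3}

\begin{proposition}\label{stab}
If $P\in\cM(K,\gamma)$, $\wt P\in\cM(K)$, and $\dist(P,\wt P)\le n^{-1/2}\log n$, then
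\[
L(P,\wt P)\le\exp\{-H_g(S/C)\}.
\]
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{S1}. The numbers $a_j$ and $b_j$ are bounded. The functions $g,\wt g$ and their first three derivatives are bounded by $C$ on $|z|\le8$. Since $\phi(S)=m$, Cauchy's inequality also bounds them by $C^m$ on $|z|\le S/(2K)$.

Because $\|g'\|_I\ge\gamma$ and $\|g''\|_I\le C$, there is a subinterval of $I$ of length $c$ on which $g$ has constant sign and $|g|\ge c$. Hence $\|F_0-F_1\|_\infty\ge c$. Applying the identity $F_0^*-F_1^*=\Delta(F_0-F_1)$ to both models, we obtain
\begin{equation}\label{Delta}
\wt\Delta\ge\|\wt F_0^*-\wt F_1^*\|_\infty\ge\Delta\|F_0-F_1\|_\infty-2\dist(P,\wt P)\ge c.
\end{equation}

\medskip\noindent\textbf{Step 1: $\Psi$ is small on $I$.}
Let $N=\lceil\log n\rceil$ and $p=T_N\Psi$, a real polynomial. Since $M(\Psi,8)\le C$, we have $M(\Psi-p,2)\le C4^{-N}\le C/n$. Multiply \eqref{Psimeas} by $p$, integrate by parts, and use Markov's inequality. This gives
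\[
\int_Ip^2\,dF_0\le\left|\int_Ip\Psi\,dF_0\right|+\frac Cn\|p\|_I\le Cn^{-1/2}N^3\|p\|_I.
\]
Markov's inequality also shows that $|p|\ge\|p\|_I/2$ on a subinterval of length $1/(2N^2)$. The left side is therefore at least $\gamma\|p\|_I^2/(8N^2)$, so $\|p\|_I\le Cn^{-1/2}N^5$. Applying Markov's inequality to $p$ and Cauchy's inequality to $\Psi-p$, we find
\begin{equation}\label{Psismall}
\|\Psi^{(k)}\|_I\le Cn^{-1/2}(\log n)^{5+2k}\le(2/S)^m\qquad(k=0,1,2,3).
\end{equation}

\medskip\noindent\textbf{Step 2: elimination of $e^{\wt g}$.}
Write $q=\wt g'$, and define the entire function
\begin{equation}\label{E}
E=\Delta\wt\Delta\,g'-q\,(a_1e^g+b_0)(b_1e^g+a_0)e^{-g}.
\end{equation}
Differentiating \eqref{Psi} and using \eqref{ab} gives
\[
e^gE=\{q(b_1e^g+a_0)+b_1g'e^g\}\Psi-(b_1e^g+a_0)\Psi'.
\]
By \eqref{Psismall},
\begin{equation}\label{Esmall}
\|E^{(k)}\|_I\le(C/S)^m\qquad(k=0,1,2).
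\end{equation}
We now distinguish two cases, according to whether $r_g\le\lambda S$. The small constant $\lambda$ is fixed in Step~3.

\medskip\noindent\textbf{Step 3: the case $r_g\le\lambda S$.}
We show that
\begin{equation}\label{case1}
\max(|a_0b_0|,|a_1b_1|)\le\exp\{-H_g(\lambda S)\}.
\end{equation}
Put $\mu_+=a_1b_1$, $\mu_-=a_0b_0$, and
\[
G=\Delta\wt\Delta g'-(a_0a_1+b_0b_1)q,\qquad u=2q^2g',\qquad v_\pm=qg'G\pm(qG'-q'G).
\]
Equation \eqref{E} says that $G=q(\mu_+e^g+\mu_-e^{-g})+E$. Substituting this into $v_\pm$ gives
\[
Z_\pm:=v_\pm-\mu_\pm ue^{\pm g}=qg'E\pm(qE'-q'E).
\]
Thus $\|Z_\pm\|_I+\|Z_\pm'\|_I\le(C/S)^m$. At a point of $I$ where $|g'|\ge\gamma$, the relations \eqref{Delta}, \eqref{E}, and \eqref{Esmall} force $|q|\ge c$. Hence $\|u\|_I\ge c$.

We treat the plus sign and drop the subscript. For the minus sign, the argument below applies with $-g$ in place of $g$, because $V_{-g}=V_g$. Define
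\[
W=uv'-u'v-g'uv=uZ'-u'Z-g'uZ.
\]
The second expression gives $\|W\|_I\le(C/S)^m$. The first shows that $W$, like $u$ and $v$, is a polynomial with bounded coefficients in the first three derivatives of $g$ and $\wt g$. So $u$, $v$, and $W$ are bounded by $C^m$ on $|z|\le S/(2K)$.

Let $r=42r_g$, and require $\lambda\le1/(336K)$, so that $2r\le S/(4K)$. By Lemma~\ref{extra}, there is a constant $C_1$, independent of $\lambda$, such that
\[
\max\{M(W,2r),\ M(u-T_mu,2r),\ M(v-T_mv,2r),\ \|Z\|_I\}\le\xi:=(C_1r/S)^m.
\]
Put $C_2=84\Gamma_0^2C_1$, and fix $\lambda=\min\{1/(336K),1/(eC_2)\}$. Then $\Gamma_0^m\xi\le2^{-m}$. We claim that
\begin{equation}\label{claim}
|\mu|\le(2\Gamma_0^2)^m\xi=(C_2r_g/S)^m.
\end{equation}

Suppose not. From $\|u\|_I\ge c$ and $v=\mu ue^g+Z$, we get
\[
M(T_mu,2r)\ge c,\qquad M(T_mv,2r)\ge c|\mu|.
\]
Apply Lemma~\ref{minmod} to these two polynomials, and let $|z|=s$ be the resulting circle. On this circle both polynomials have modulus at least $2\xi$. So, for $f=u$ and for $f=v$,
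\begin{equation}\label{twoside}
\tfrac12\Gamma_0^{-m}M(T_mf,2r)\le|f(z)|\le\tfrac32M(T_mf,2r)\qquad(|z|=s).
\end{equation}
In particular, $|uv|\ge c\Gamma_0^{-2m}|\mu|\ge c\,2^m\xi\ge s\xi$ there, since $s\le S=o(2^m)$. Consequently,
\[
\left|\frac{v'}v-\frac{u'}u-g'\right|=\frac{|W|}{|uv|}\le\frac1s\qquad(|z|=s).
\]
Integrate along arcs of the circle and take real parts. The oscillation of $\log|v|-\log|u|-\re g$ on the circle is at most $\pi$. By \eqref{twoside}, the oscillation of $\re g$ is at most $2\log(3\Gamma_0^m)+\pi\le20m$. The mean of $\re g$ on the circle is $g(0)$, so the Borel--Carath\'eodory inequality gives
\[
m=V_g(r_g)\le\frac{2r_g}{s-r_g}\,20m\le\frac{40}{41}m.
\]
This contradiction proves \eqref{claim}. By \eqref{Hb} and the choice of $\lambda$,
\[
\exp\{-H_g(\lambda S)\}\ge\{r_g/(e\lambda S)\}^m\ge(C_2r_g/S)^m,
\]
and \eqref{case1} follows.

\medskip\noindent\textbf{Step 4: the case $r_g>\lambda S$.}
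We show that
\begin{equation}\label{case2}
\min(|a_1|,|b_0|)+\min(|a_0|,|b_1|)\le\exp\{-H_g(S/C)\}.
\end{equation}
In this case $|g|\le m+K$ on $|z|\le\lambda S$, so \eqref{E} gives $M(E,\lambda S)\le C^m$. By \eqref{Esmall} and Lemma~\ref{extra}, there is a constant $\lambda'>0$ such that $M(E,t)\le e^{-m}$ for $t=\lambda'S$.

Let $(a,b)$ be either $(a_1,b_0)$ or $(b_1,a_0)$. We may assume that $ab\ne0$. By \eqref{Delta} and \eqref{E},
\begin{equation}\label{crit}
|g'(z)|\le Ce^{-m}\qquad\text{whenever }|z|\le t\text{ and }ae^{g(z)}+b=0.
\end{equation}
Choose $w$ with $e^w=-b/a$ and $|\operatorname{Im}w|\le\pi$. Set
\[
\tau=2\pi\lceil|w|+K\rceil,\qquad f(z)=\{g(tz)-w\}/\tau.
\]
Then $|f(0)|\le1$. If $|z|<1$ and $f(z)\in\{0,i,-i\}$, then $e^{g(tz)}=-b/a$, because $\tau\in2\pi\mathbb Z$. At such points \eqref{crit} gives $|f'(z)|\le CSe^{-m}\le1$. Lemma~\ref{schottky} now yields
\[
V_g(t/2)\le(\Gamma_1+1)\tau\le C\bigl(1+\bigl|\log|b/a|\bigr|\bigr).
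\]
Since $a$ and $b$ are bounded, $\min(|a|,|b|)\le C\exp\{-cV_g(t/2)\}$ for some $c\le1$. The Schwarz lemma and \eqref{Hb} give $cV_g(t/2)\ge V_g(ct/2)\ge H_g(ct/2)$. This proves \eqref{case2}.

\medskip\noindent\textbf{Step 5: conclusion.}
Let $\Delta_*=\min(\Delta,\wt\Delta)\ge c$. Suppose that $|a_1|<\Delta_*/2$. Then $b_0=\wt\Delta-a_1$, $b_1=a_1-\Delta$, and $a_0=b_0+\Delta$ all have modulus at least $\Delta_*/2$. This contradicts whichever of \eqref{case1} and \eqref{case2} applies, since their right sides tend to zero. Hence $|a_1|\ge\Delta_*/2$, and by symmetry $|a_0|\ge\Delta_*/2$.

In either case it follows that $|b_0|+|b_1|\le\exp\{-H_g(S/C)\}$. The linear map in Section~\ref{S1} has a bounded inverse, so $|\wt\pi_j-\pi_j|$ satisfies a bound of the same form. Finally,
\[
F_0=\frac{\pi_1F_0^*-(1-\pi_0)F_1^*}{\Delta},\qquad F_1=\frac{\pi_0F_1^*-(1-\pi_1)F_0^*}{\Delta},
\]
and the same formulas hold for $\wt P$. Therefore
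\[
L(P,\wt P)\le C\{\max_j|\wt\pi_j-\pi_j|+\dist(P,\wt P)\}.
\]
The last term is controlled by \eqref{floor}.
\end{proof}

\section{An indistinguishable alternative}\label{S4}

\begin{proposition}\label{alt}
Let $P\in\cM(K,\gamma)$ be interior. There is $\wt P\in\mathcal N_n(P)$ such that the laws of the full data under $P$ and $\wt P$ are at total variation distance $o(1)$, while
\[
|\theta(\wt P)-\theta(P)|\ge\exp\{-H_g(CS)\}
\]
for every $\theta$ that is regular at $P$. Moreover, $\wt F_0=F_0$, $\wt\Delta\ge\Delta$, and $\|\wt g-g\|_K=o(1)$.
\end{proposition}

\begin{proof}
We replace the function $h$ in \eqref{h} by a Taylor polynomial. For $y\ge1$ we have $\phi(yS)\ge my^\rho$. Considering $|z|\le S$ and $|z|\ge S$ separately gives
\[
\|z^k\|_K\le(C_0S)^k\quad(0\le k\le m),\qquad C_0=\max\Bigl\{1,\sup_{y\ge1}ye^{-y^\rho}\Bigr\}.
\]
Set
\[
S_1=eC_0S,\qquad r=\min(r_g,S_1),\qquad \Lambda=V_g(r)+K,\qquad \epsilon=e^{-2\Lambda}(r/S_1)^m.
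\]
Then $r\to\infty$, $\Lambda\to\infty$, and $V_g(r)\le m$. By \eqref{mS},
\begin{equation}\label{epsbig}
\sqrt n\,\epsilon\ge e^{-2K}\{r/(e^3C_0)\}^m\to\infty.
\end{equation}
Either $r=S_1$ or $V_g(r)=m$. In both cases,
\begin{equation}\label{epsH}
\log\frac1\epsilon=2K+V_g(r)\left(2+\log\frac{S_1}r\right)\le V_g(r)\log\frac{e^3S_1}r\le H_g(e^3S_1).
\end{equation}

Use this $\epsilon$ in \eqref{circ} and \eqref{h}. On $|z|\le r$ we have $|g|\le\Lambda$, and so $|\epsilon(e^{-g}-1)|\le2\epsilon e^\Lambda\le1/2$. Hence $h$ is holomorphic there, and $M(h,r)\le4\epsilon e^\Lambda$. Its Taylor coefficients are real, and the $k$th has modulus at most $4\epsilon e^\Lambda r^{-k}$. It follows that
\[
\|T_mh\|_K\le4e^{-\Lambda}\sum_{k=0}^me^{-k}(r/S_1)^{m-k}\le8e^{-\Lambda}=o(1).
\]
By \eqref{mS}, it also follows that
\[
\zeta:=\|h-T_mh\|_I\le4\epsilon e^\Lambda r^{-m}\le4e^{-m}S^{-m}=o(n^{-1/2}).
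\]

Let $\wt g=g+T_mh+\alpha_n$, where the constant $\alpha_n$ is chosen so that $\int_Ie^{\wt g}\,dF_0=F_1^\circ(I)$. Then $|\alpha_n|\le\zeta$, so $\|\wt g-g\|_K=o(1)$. Let $d\wt F_1$ equal $e^{\wt g}\,dF_0$ on $I$ and $dF_1^\circ$ off $I$. Put $\wt F_0=F_0$ and $\wt\pi_j=\pi_j^\circ$. Since $P$ is interior, $\wt P\in\cM(K)$.

The ratio $d\wt F_1/dF_1^\circ$ lies in $[e^{-2\zeta},e^{2\zeta}]$. Because \eqref{circ} preserves the observed cdfs, so does each ratio $d\wt F_j^*/dF_j^*$. Thus $\dist(P,\wt P)=o(n^{-1/2})$. The chi-square divergence between the laws of the full data is at most $(1+C\zeta^2)^n-1=o(1)$, which gives the total variation claim.

We have $\wt\pi_1-\pi_1\ge\epsilon\pi_1\ge\gamma\epsilon$. Replacing $F_1$ by $F_1^\circ$ multiplies each of $\AUC-1/2$, $J$, and $\ROC(s)-s$ by $1-\epsilon$. Replacing $F_1^\circ$ by $\wt F_1$ changes each by $O(\zeta)$, which is $o(\epsilon)$ by \eqref{epsbig}. Every regular $\theta$ therefore changes by at least $\gamma\epsilon/2$. Now apply \eqref{epsH}.
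\end{proof}

\section{Proofs of the theorems and corollaries}\label{S5}

We first note that, for $\theta$ regular at $P$ and any model $\wt P$,
\begin{equation}\label{lip}
|\theta(\wt P)-\theta(P)|\le CL(P,\wt P).
\end{equation}
This is immediate for $\pi_1$ and $J$, and follows for $\AUC$ by integration by parts. For $\ROC(s)$, put $\ell=L(P,\wt P)$. We may assume that $\ell<\gamma$. Then $\wt F_0^{-1}(1-s)$ lies between $F_0^{-1}(1-s-\ell)$ and $F_0^{-1}(1-s+\ell)$. Hence
\[
\ROC(s-\ell)-\ell\le\wt{\ROC}(s)\le\ROC(s+\ell)+\ell,
\]
which gives \eqref{lip}. We also use the Dvoretzky--Kiefer--Wolfowitz inequality with the constant of \citet{Massart90}. For every model $Q$ and $y>0$, it gives
\begin{equation}\label{dkw}
\Pr\nolimits_Q\{D_n(Q)\ge y\}\le4\exp\{-2\min(n_0,n_1)y^2\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Q\in\mathcal N_n(P)$. By \eqref{dkw}, $Q$ satisfies \eqref{fit} with $Q$-probability at least $1-1/n$. On this event $\wh P\in\cM(K)$, and
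\[
\dist(P,\wh P)\le\dist(P,Q)+D_n(Q)+D_n(\wh P)\le n^{-1/2}\log n.
\]
Apply Proposition~\ref{stab} to the pairs $(P,\wh P)$ and $(P,Q)$. Since $L\le1$,
\[
E_QL(\wh P,Q)\le2\exp\{-H_g(S/C)\}+1/n.
\]
With \eqref{floor}, this proves (i). The same argument and \eqref{lip} prove the upper bound in (iii).

Now take $\wt P$ from Proposition~\ref{alt}, and let $\mathrm{TV}$ denote the total variation distance in that proposition. Integrating the triangle inequality against the minimum of the two laws shows that any estimator $\check\theta$ satisfies
\[
E_P|\check\theta-\theta(P)|+E_{\wt P}|\check\theta-\theta(\wt P)|\ge(1-\mathrm{TV})\,|\theta(P)-\theta(\wt P)|.
\]
This proves the lower bound in (iii). Taking $\theta=\pi_1$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ci}]
By \eqref{dkw}, $P\in\mathcal C_n$ with probability at least $1-\delta$. This proves (i).

With probability at least $1-1/n$, $P$ satisfies \eqref{fit}. For large $n$, every $\wt P\in\mathcal C_n$ then has $\dist(P,\wt P)\le n^{-1/2}\log n$. Proposition~\ref{stab} and \eqref{lip} give (ii).

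For (iii), take $\wt P$ from Proposition~\ref{alt}. The interval covers $\theta(\wt P)$ with $\wt P$-probability at least $1-\delta$, hence with $P$-probability at least $1-\delta-o(1)$. So it covers both $\theta(P)$ and $\theta(\wt P)$ with $P$-probability at least $1-2\delta-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{order}]
Here $S=m^{1/\rho}$, and \eqref{mS} gives $(m/\rho)\log m=\frac12\log n+O(\log m)$. In (i)--(iii) the constants may depend on the fixed $g$. Whenever $r_g=o(S)$, Theorem~\ref{main} and \eqref{Hb} give
\[
\mathcal R_n(P)=(r_g/S)^me^{O(m)}=n^{-1/2}r_g^{\,m}e^{O(m)}.
\]

If the $k$th Taylor coefficient of $g$ is nonzero and $k\ge1$, then Cauchy's inequality gives $r_g=O(m^{1/k})$. For a non-polynomial $g$, it follows that $\log r_g=o(\log m)$. Together with $r_g\to\infty$ and \eqref{mS}, this proves (i).

For a polynomial of degree $d$, we have $V_g(r)\asymp r^d$ on $r\ge1$, so $r_g\asymp m^{1/d}$. This proves (ii). If $d\le\rho$, then \eqref{Hb} and \eqref{Hinc} give
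\[
H_g(CS)\le V_g(CS)\asymp m^{d/\rho},\qquad H_g(S/C)\ge\min\{V_g(S/(eC)),m\}\asymp m^{d/\rho},
\]
which proves (iii).

For (iv), use the lower bound in \eqref{V}, which is uniform over $\cM(K,\gamma)$. If $\rho\ge1$, it gives $H_g(S/C)\ge cm^{1/\rho}$ by \eqref{Hinc}. If $\rho<1$, it gives $r_g\le Cm$, and then $H_g(S/C)\ge\frac12(1-\rho)\log n-O(m)$ by \eqref{Hb}. Theorem~\ref{main}(i) yields the upper bounds. For the lower bounds, apply Proposition~\ref{alt} at the given linear point of $\cM(K,2\gamma)$. By its last assertion and Cauchy's inequality, the alternative lies in $\cM(K,\gamma)$ for large $n$. The two-point inequality in the proof of Theorem~\ref{main} then applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{boxcox}]
We have $S=m$ and $V_g(r)=|\beta|(e^{|\kappa|r}-1)/|\kappa|$, interpreted by continuity at $\kappa=0$. Thus, uniformly on the compact set,
\[
\frac{r_g}m=\frac{\log(1+m|\kappa|/|\beta|)}{m|\kappa|}\asymp\frac{\log(2+m|\kappa|)}{2+m|\kappa|}.
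\]
In particular, $r_g=O(m)$. By \eqref{Hb}, both $H_g(S/C)$ and $H_g(CS)$ equal $m\log(m/r_g)+O(m)$, which proves the first claim. If $|\kappa|=(\log n)^{-a}$, then $\log(m/r_g)=\{1-a+o(1)\}\log m$. The second claim follows from $m\log m\sim\frac12\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cutoff}]
On $I$ we have $d(F_0-F_1)=(1-e^g)\,dF_0$, and $F_0$ charges every subinterval. Hence $g(c_0)=0$ and $g(-1)<0<g(1)$.

With probability tending to one, the proof of Proposition~\ref{stab} applies with $\wt P=\wh P$. By \eqref{Psi}, we have $\Psi=\Delta(e^{\wh g}-e^g)+O(|b_0|+|b_1|)$ on $I$. So $\|\wh g-g\|_I=o(1)$, and $\wh g$ changes sign on $I$.

At its zero $\wh c$, equation \eqref{Psi} reduces exactly to $\Psi(\wh c)=\Delta\{1-e^{g(\wh c)}\}$. By \eqref{Psismall} and $\min_Ig'>0$, we obtain $|\wh c-c_0|=O(n^{-1/2}\log^5n)$ on this event. Both $F_0$ and $F_1$ are Lipschitz on $I$, so
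\[
|\wh F_j(\wh c)-F_j(c_0)|\le L(P,\wh P)+O(|\wh c-c_0|).
\]
Proposition~\ref{stab} and \eqref{floor} complete the proof.
\end{proof}

\end{document}
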